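# Exact Sublinear Convergence of the Accelerated Linearized Bregman Method on an Open Set of Matrix Completion Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman (LB) method converges linearly on matrix completion problems that satisfy the usual dual certificate conditions. We show that the accelerated linearized Bregman (ALB) method of Huang, Ma and Goldfarb can lose this property robustly. For some fixed rank $r$, all large dimensions and suitably constructed sampling sets, there is an open set of exactly recoverable rank-$r$ matrices on which the error and the residual of ALB are asymptotic to positive multiples of $k^{-6}$. On this set the dual gap has exact order $k^{-12}$, and all late iterates have rank $r+1$. Thus ALB needs $\Theta(\delta^{-1/6})$ iterations to reach residual $\delta$, while LB needs $O(\log(1/\delta))$. The method is run with its published starting point, weights and step length $1/\mu$. Corresponding rates hold for a large class of weights tending to one.

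## 1. Introduction

This paper concerns the nuclear norm formulation of matrix completion,

$$\min_X\ \|X\|_*\quad\text{s.t.}\quad P_\Omega(X)=P_\Omega(M),\tag{1.1}$$

where $M\in\mathbb R^{n\times n}$ has rank $r$ and $P_\Omega$ keeps the entries in the sampling set $\Omega$ and sets the others to zero. The linearized Bregman (LB) method [18], known in this setting as singular value thresholding [4], solves the regularized problem

$$\min_X\ \|X\|_*+\frac1{2\mu}\|X\|_F^2\quad\text{s.t.}\quad P_\Omega(X)=P_\Omega(M).\tag{1.2}$$

It is a gradient method for the dual problem [17]. Huang, Ma and Goldfarb [6] added Nesterov's extrapolation [11] to obtain the accelerated linearized Bregman (ALB) method. They bounded the dual gap after $k$ iterations by $O(1/k)$ for LB and by $O(1/k^2)$ for ALB.

The order $1/k^2$ is optimal for strongly convex problems with affine constraints when the problem may depend on $k$ [12]. On a fixed problem, however, the bound for LB is far from sharp. Lai and Yin [7] proved that LB converges linearly for basis pursuit, and Schöpfer [13] proved this for the nuclear norm under a regularity condition. It is natural to ask whether the bound for ALB can be improved in the same way, at least for almost all data.

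Several results point in that direction. Nesterov's method converges linearly on strongly convex functions without knowing the modulus [2, 8]. Under an error bound it converges linearly if it is restarted [10, 19], or if its weights stay bounded away from one [15]. Inertial forward-backward methods identify the rank and converge locally linearly under nondegeneracy and restricted injectivity [9].

None of these results covers ALB, which is not restarted, has weights tending to one, and acts on a dual problem that typically has a continuum of solutions. The closest result for that situation is due to Aujol, Dossal, Labarrière and Rondepierre [1]. They prove an $O(k^{-2\alpha/3})$ upper bound under quadratic growth for the weights $k/(k+\alpha)$ with $\alpha\ge3+3/\sqrt2$. Slow convergence on a fixed objective has also been shown for specially designed losses [16], but such examples say nothing about (1.2) or about generic data.

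We answer the question negatively. We construct a sampling set and an open set of rank-$r$ matrices on which (1.1) and (1.2) recover $M$, LB converges linearly, and the ALB iterates satisfy

$$\|X^k-M\|_F\sim Ck^{-6},\qquad \operatorname{rank}X^k=r+1\ \text{ for all large }k,$$

with $C=C(M)>0$. The step length is $1/\mu$, as in the matrix completion tests of [6]. The ratios $\mu/\sigma_i(M)$ can be confined to any open subinterval of $(2,\infty)$, so the example covers the usual choice of $\mu$ as a moderate multiple of $\|M\|_2$. The rank in the construction is large and not explicit, and we do not estimate the size of the open set.

The mechanism is easiest to see by viewing Nesterov's method as a particle with vanishing friction [14]. The dual solution set has a curved boundary, and the particle can end up sliding along it with speed of order $k^{-3}$. This requires a centripetal force of order $k^{-6}$. The only available force is the residual, which is therefore of that order and is carried by one spurious singular value.

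In Section 2 we describe the methods and recall why LB converges linearly. In Section 3 we prove that sliding is stable and compute its rate. In Section 4 we construct problems on which ALB slides from its standard starting point. Section 5 contains concluding remarks.

## 2. Linearized Bregman Methods for Matrix Completion

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. Nothing in this section or the next requires $M$ to be square. Let $E$ be the space of matrices supported on $\Omega$. For $Y$ with singular value decomposition $\sum_i\sigma_iu_iv_i^\top$, put

$$\mathcal S(Y)=\sum_i(\sigma_i-1)_+u_iv_i^\top,\qquad \Pi(Y)=Y-\mathcal S(Y).$$

The map $\Pi$ is the projection onto the unit ball of the spectral norm. Hence $\mathcal S$ is nonexpansive and is the gradient of $\frac12\|\mathcal S(Y)\|^2$.

> **Algorithm 1.** Linearized Bregman method with weights $\beta_k$
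>
> **Input:** $\mu>0$ and $\tilde Y^0=Y^0=P_\Omega(M)/\mu$.
>
> **for** $k=0,1,\dots$ **do**
>
> $\quad X^{k+1}=\mu\,\mathcal S(\tilde Y^k)$;
>
> $\quad Y^{k+1}=\tilde Y^k-\mu^{-1}P_\Omega(X^{k+1}-M)$;
>
> $\quad \tilde Y^{k+1}=Y^{k+1}+\beta_{k+1}(Y^{k+1}-Y^k)$.

The choice $\beta_k\equiv0$ gives LB. The choice $\beta_k=(k-1)/(k+2)$ gives ALB, in the dual form of [6, Theorem 3.1]. More generally, define

$$\omega_2=1,\qquad\omega_{k+1}=\beta_k\omega_k .$$

We call the weights *admissible* if

$$\beta_1=0,\qquad 0<\beta_k<1\ \ (k\ge2),\qquad\beta_k\to1,\qquad\sum_k\omega_k<\infty .$$

For ALB, $\omega_k=6/(k^3-k)$. The weights of FISTA [3] are admissible, and so are $(k-1)/(k+\alpha-1)$ for every $\alpha>1$. Since $\omega_{k+1}/\omega_k\to1$, the sequence $\omega_k$ never decays linearly.

Replacing $M$ by $M/\mu$ only rescales $X^k$, so **we take $\mu=1$** until Theorem 4.5. The iteration is then $Y^{k+1}=\Phi(\tilde Y^k)$, where

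$$\Phi(Y)=Y-P_\Omega(\mathcal S(Y)-M)=P_\Omega(M+\Pi(Y)),\qquad Y\in E.\tag{2.1}$$

This is a unit gradient step on $E$ for the dual function $G(Y)=\frac12\|\mathcal S(Y)\|^2-\langle M,Y\rangle$.

Let $M=U\Sigma V^\top$ be a compact singular value decomposition. Let $T^\perp=\{W:U^\top W=0,\ WV=0\}$, and let $T$ be its orthogonal complement. Define

$$\mathcal K=\{M+UV^\top+W:\ W\in T^\perp,\ \|W\|_2\le1\},\qquad G^*=-\|M\|_*-\tfrac12\|M\|^2 .$$

We call the problem *regular* if the following two conditions hold.

**(R1)** $P_\Omega$ is injective on $T$.

**(R2)** There is $W^\circ\in T^\perp$ with $\|W^\circ\|_2<1$ and $M+UV^\top+W^\circ\in E$.

Condition (R1) says that $P_{\Omega^c}$ maps $T^\perp$ onto the matrices supported on $\Omega^c$. A small violation of the constraint in (R2) can therefore be corrected within $T^\perp$. It follows that regularity persists under small rank-$r$ perturbations of $M$.

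**Lemma 2.1.** *For every matrix $Y$,*

$$G(Y)-G^*\ge\tfrac12\|\mathcal S(Y)-M\|^2,\qquad G(Y)-G^*\ge\frac{\operatorname{dist}(Y,\mathcal K)^2}{2+4/\sigma_r(M)},\tag{2.2}$$

*and $G=G^*$ on $\mathcal K$.*

*Proof.* Put $X=\mathcal S(Y)$ and $P=\Pi(Y)$. Then

$$G(Y)-G^*=\tfrac12\|X-M\|^2+\big(\|M\|_*-\langle M,P\rangle\big).$$

Both terms are nonnegative and vanish on $\mathcal K$. If $u_i,v_i$ are the columns of $U,V$, then $\|P\|_2\le1$ gives

$$\|P_T(P-UV^\top)\|^2\le\sum_{i\le r}\big(\|Pv_i-u_i\|^2+\|P^\top u_i-v_i\|^2\big)\le4\sum_{i\le r}(1-u_i^\top Pv_i).$$

The right side is at most $4(\|M\|_*-\langle M,P\rangle)/\sigma_r(M)$. The point $M+UV^\top+P_{T^\perp}P$ lies in $\mathcal K$ and differs from $Y$ by $(X-M)+P_T(P-UV^\top)$. The Cauchy–Schwarz inequality completes the proof. ∎

For a regular problem the dual solution set is thus $\mathcal K\cap E$, and $M$ is the unique solution of (1.2). The next result is essentially contained in [13]. We include a proof because we also need inequality (2.3).

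**Theorem 2.2.** *For a regular problem there is a constant $C$ such that*

$$G(Y)-G^*\le C\|P_\Omega(\mathcal S(Y)-M)\|^2\qquad(Y\in E).\tag{2.3}$$

*For LB, both $G(Y^k)-G^*$ and $\|X^k-M\|$ converge to zero linearly.*

*Proof.* Let $Y\in E$, and let $Y'=M+UV^\top+W$ be its nearest point in $\mathcal K$, at distance $\rho$. By (R1) there is $W'\in T^\perp$ with $Y'+W'\in E$ and $\|W'\|\le C_1\rho$. Put $t=C_1\rho/(1-\|W^\circ\|_2+C_1\rho)$. The point

$$M+UV^\top+(1-t)(W+W')+tW^\circ$$

lies in $\mathcal K\cap E$ and is within $C_2\rho$ of $Y$. By convexity, $G(Y)-G^*\le C_2\rho\,\|P_\Omega(\mathcal S(Y)-M)\|$. Combining this with (2.2) gives (2.3).

A step (2.1) decreases $G$ by at least $\frac12\|P_\Omega(\mathcal S(Y)-M)\|^2$. So the gap of LB converges linearly, and by (2.2) so does $X^k$. ∎

We also need the local form of the shrinkage operator. Put

$$\psi(Y)=P_T(Y-M-UV^\top),\qquad\mathcal S_r(Y)=\sum_{i\le r}(\sigma_i-1)u_iv_i^\top ,$$

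where the sum runs over the $r$ leading singular triples of $Y$.

**Lemma 2.3.** *Near any $\bar Y\in\mathcal K$, the map $\mathcal S_r$ is analytic and*

$$\mathcal S_r(Y)-M=\mathcal D(Y)\psi(Y),\qquad\mathcal D(Y)=\int_0^1D\mathcal S_r(Y-s\psi(Y))\,ds.\tag{2.4}$$

*The operator $\mathcal D(\bar Y)$ is symmetric and vanishes on $T^\perp$. Its eigenvalues on $T$ lie in $(0,1]$.*

*Proof.* We have $\sigma_r(\bar Y)>1\ge\sigma_{r+1}(\bar Y)$. Hence $\frac12\sum_{i\le r}(\sigma_i-1)^2$ is analytic near $\bar Y$, with gradient $\mathcal S_r$. At nearby points of the affine space $M+UV^\top+T^\perp$, including $Y-\psi(Y)$, we have $\mathcal S_r=M$. This proves (2.4), the symmetry, and the vanishing on $T^\perp$.

If $\sigma_{r+1}(\bar Y)<1$, then $\mathcal D(\bar Y)=\nabla^2G(\bar Y)\preceq I$. For $H\in T$ we have $\operatorname{dist}(\bar Y+H,\mathcal K)\ge\|H\|$, so (2.2) gives

$$\langle H,\mathcal D(\bar Y)H\rangle\ge\|H\|^2/(1+2/\sigma_r(M)).$$

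Both bounds extend to all of $\mathcal K$ by continuity. ∎

## 3. The Sliding Regime of the Accelerated Method

From now on the weights are admissible. We first study a general iteration

$$\tilde y^k=y^k+\beta_k(y^k-y^{k-1}),\qquad y^{k+1}=\Phi(\tilde y^k),\tag{3.1}$$

started from two consecutive iterates. Here $\Phi$ is continuous on an open subset of a Euclidean space. We will apply the result both to (2.1) and to a rescaled version of it.

A *chart* consists of an open ball $\mathbb B$, a $C^2$ map $c=(\psi,\varphi):\mathbb B\to\mathbb R^{\ell-1}\times\mathbb R$, and a continuous matrix-valued map $B$ such that

$$\Phi(y)=y-B(y)c(y)\qquad\text{whenever } y\in\mathbb B\text{ and }\varphi(y)>0.$$

Given a chart, define

$$Q(y)=Dc(y)B(y),\qquad L(y)=\begin{pmatrix}2(I-Q(y))&-(I-Q(y))\\ I&0\end{pmatrix},\qquad d_k=\frac{y^k-y^{k-1}}{\omega_k}.$$

The eigenvalues $\lambda$ of $L$ solve $\lambda^2-2\rho\lambda+\rho=0$, where $\rho$ is an eigenvalue of $I-Q$. For $0\le\rho<1$ they have modulus $\sqrt\rho$. So $L$ has spectral radius less than one if the spectrum of $Q$ lies in $(0,1]$. Also, $Q$ is invertible whenever this spectral radius is less than one.

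**Definition 3.1.** A run of (3.1) *slides* in a chart if the following conditions hold.

**(S1)** $y^k\to\bar y\in\mathbb B$ and $d_k\to d$.

**(S2)** $c(y^k)=O(\omega_k^2)$, and $\varphi(\tilde y^k)>0$ for all large $k$.

**(S3)** $L(\bar y)$ has spectral radius less than one, and the last coordinate of $e=Q(\bar y)^{-1}f$ is positive, where $f=D^2c(\bar y)[d,d]$.

**Lemma 3.2.** *(a) If a run slides, then $c(\tilde y^k)/\omega_k^2\to e$ and $c(y^k)/\omega_k^2\to e-f$.*

*(b) Suppose that $\Phi$, $c$, $B$ and the starting pair depend on a parameter $\theta$ in a metric space. Assume that the starting pair is continuous at $\theta_0$, and that $\Phi,c,Dc,D^2c,B$ are jointly continuous in $(\theta,y)$ on fixed domains. If the run for $\theta_0$ slides, then the runs for all $\theta$ near $\theta_0$ slide. Their limits $(\bar y,d)$ are continuous at $\theta_0$. Moreover, $\varphi(\tilde y^k)>0$ for all $k\ge k_1$, with $k_1$ independent of $\theta$.*

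*Proof.* Put

$$p_k=\frac{c(y^k)}{\omega_k^2},\qquad s_k=\frac{c(y^{k-1})}{\omega_k^2},\qquad e_k=\frac{c(\tilde y^k)}{\omega_k^2},\qquad\xi_k=(p_k,s_k).$$

As long as the points involved lie in $\mathbb B$, Taylor's formula at $y^k$ gives

$$e_k=(1+\beta_k)p_k-\beta_ks_k+f_k,\tag{3.2}$$

where

$$f_k=\int_0^1(1-t)\Big\{\beta_k^2D^2c(y^k+t\beta_k\omega_kd_k)+\beta_kD^2c(y^k-t\omega_kd_k)\Big\}[d_k,d_k]\,dt .$$

If also $\varphi(\tilde y^k)>0$, then $y^{k+1}=\tilde y^k-\omega_k^2B(\tilde y^k)e_k$. Therefore

$$d_{k+1}=d_k-\frac{\omega_k}{\beta_k}B(\tilde y^k)e_k,\qquad p_{k+1}=\frac{(I-Q_k)e_k}{\beta_k^2},\qquad s_{k+1}=\frac{p_k}{\beta_k^2}.\tag{3.3}$$

Here $Q_k$ is the average of $Dc$ over the segment $[\tilde y^k,y^{k+1}]$, multiplied on the right by $B(\tilde y^k)$.

Let $Q,L,f,e$ refer to the limit of the given sliding run. Replacing $(\beta_k,Q_k,f_k)$ by $(1,Q,f)$ in (3.2) and (3.3) gives an affine map for $\xi_k$. Its linear part is $L$ and its fixed point is $\xi^*=(e-f,e-f)$. Choose a norm $|\cdot|$ in which $L$ has operator norm at most $1-\gamma$, with $\gamma>0$. Then

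$$|\xi_{k+1}-\xi^*|\le(1-\gamma)|\xi_k-\xi^*|+C(1+|\xi_k|)\epsilon_k\tag{3.4}$$

whenever $\epsilon_k:=1-\beta_k+\|Q_k-Q\|+\|f_k-f\|\le\frac12$.

(a) By (S2), the sequence $\xi_k$ is bounded, and by (S1), $\epsilon_k\to0$. Thus (3.4) gives $\xi_k\to\xi^*$, and (3.2) gives $e_k\to e$.

(b) Let $e_\ell>0$ be the last coordinate of $e$. Fix $\delta>0$ such that the last coordinate of $2p-s+f$ is at least $e_\ell/2$ whenever $|(p,s)-\xi^*|\le\delta$. For a run with parameter $\theta$, consider the conditions

$$\|y^k-\bar y\|\le\eta,\qquad\|d_k-d\|\le\eta,\qquad|\xi_k-\xi^*|\le\delta.\tag{3.5}$$

Take $\eta$ small, $k_0$ large and $\theta$ close to $\theta_0$. For $k\ge k_0$, conditions (3.5) then have the following consequences.

First, $y^{k-1}$ and $\tilde y^k$ lie in $\mathbb B$, and $f_k$ is as close to $f$ as we wish. By (3.2), $e_k$ is bounded and its last coordinate is at least $e_\ell/4$. So $\varphi(\tilde y^k)>0$.

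Next, $y^{k+1}-\tilde y^k=O(\omega_k^2)$, so $y^{k+1}\in\mathbb B$ and $Q_k$ is as close to $Q$ as we wish. We may therefore assume that the last term of (3.4) is at most $\gamma\delta$. This gives

$$|\xi_{k+1}-\xi^*|\le\delta,\qquad\|d_{k+1}-d_k\|+\|y^{k+1}-y^k\|\le C'\omega_k ,$$

with $C'$ independent of $k$ and $\theta$.

Choose $k_1\ge k_0$ so that $C'\sum_{k\ge k_1}\omega_k\le\eta/2$ and so that the run for $\theta_0$ satisfies (3.5) at $k_1$ with bounds $\eta/4,\eta/4,\delta/2$. This is possible by (a). Finitely many iterates depend continuously on $\theta$, so nearby runs satisfy (3.5) at $k_1$ with bounds $\eta/2,\eta/2,\delta$.

By induction they satisfy (3.5) for all $k\ge k_1$. Their sequences $y^k$ and $d_k$ have summable increments and converge to points within $\eta$ of $\bar y$ and $d$. This proves (S1) and (S2). Condition (S3) is open, and $\eta$ can be taken arbitrarily small, so the remaining claims follow. ∎

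We now return to matrix completion. Call $\bar Y\in\mathcal K\cap E$ *simple* if $\sigma_{r+1}(\bar Y)=1>\sigma_{r+2}(\bar Y)$. Near such a point, the function $\varphi(Y)=\sigma_{r+1}(Y)-1$ is analytic on the space of all matrices. Its gradient $\Gamma=\nabla\varphi(\bar Y)$ is a rank-one matrix of unit norm in $T^\perp$. Let $\Gamma_F$ be the projection of $\Gamma$ onto $F=E\cap T^\perp$.

**Theorem 3.3.** *Consider Algorithm 1 on a regular problem, and suppose that:*

1. *$Y^k$ converges to a simple point $\bar Y$;*
2. *$(Y^k-Y^{k-1})/\omega_k\to d$, and $\kappa:=D^2\varphi(\bar Y)[d,d]>0$;*
3. *$\psi(Y^k)$ and $\varphi(Y^k)$ are $O(\omega_k^2)$, and $\varphi(\tilde Y^k)>0$ for all large $k$.*

*Then $\Gamma_F\ne0$, $\operatorname{rank}X^k=r+1$ for all large $k$, and $(X^k-M)/\omega_k^2$ converges to a nonzero matrix. Furthermore,*

$$\frac{P_\Omega(X^k-M)}{\omega_k^2}\to\frac{\kappa\,\Gamma_F}{\|\Gamma_F\|^2},\qquad\frac{\sigma_{r+1}(X^k)}{\omega_k^2}\to\frac{\kappa}{\|\Gamma_F\|^2}.\tag{3.6}$$

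*If $\Gamma\notin E$, then $G(Y^k)-G^*=\Theta(\omega_k^4)$.*

*Hypotheses 1–3 persist under small rank-$r$ perturbations of $M$. So do the conditions $\Gamma\notin E$ and "$X^k\ne M$ for all $k$", if they hold for $M$.*

*Proof.* Near $\bar Y$ we have $\mathcal S=\mathcal S_r+\varphi_+\nabla\varphi$. By Lemma 2.3,

$$\mathcal S(Y)-M=\mathcal D(Y)\psi(Y)+\varphi(Y)\nabla\varphi(Y)\qquad\text{when }\varphi(Y)>0.\tag{3.7}$$

Applying $P_\Omega$ gives a chart with $c=(\psi,\varphi)$. Identify the range $T\times\mathbb R$ of $c$ with $T'=T\oplus\mathbb R\Gamma$, and let $\mathcal D'=\mathcal D(\bar Y)|_T\oplus1$. Then

$$Q(\bar Y)=(P_{T'}P_\Omega P_{T'})\,\mathcal D'.$$

Write $\bar Y=M+UV^\top+\bar W$. The matrix $\bar W-W^\circ$ lies in $F$, and

$$\langle\Gamma,\bar W-W^\circ\rangle\ge1-\|W^\circ\|_2>0.$$

Hence $\Gamma_F\ne0$. If $Z+t\Gamma$ with $Z\in T$ vanishes on $\Omega$, taking the inner product with $\bar W-W^\circ$ gives $t=0$, and then $Z=0$ by (R1). Thus both factors of $Q(\bar Y)$ are symmetric with spectrum in $(0,1]$. The spectrum of their product therefore lies in $(0,1]$.

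Since $\psi$ is affine, $f=\kappa\Gamma$. Put $\Delta=\mathcal D'e$. The equation $Q(\bar Y)e=f$ reads $P_{T'}P_\Omega\Delta=\kappa\Gamma$, so $P_\Omega\Delta\in F$. Consequently

$$P_\Omega\Delta=P_F\Delta=e_\ell\Gamma_F,\qquad\kappa=\langle\Gamma,P_\Omega\Delta\rangle=e_\ell\|\Gamma_F\|^2 .$$

So $e_\ell>0$, and the run slides. Lemma 3.2(a) and (3.7) give $(X^{k+1}-M)/\omega_k^2\to\Delta$. For large $k$, exactly $r+1$ singular values of $\tilde Y^k$ exceed one, and $\sigma_{r+1}(X^{k+1})=\varphi(\tilde Y^k)$. Since $\omega_{k+1}/\omega_k\to1$, the rank statement and (3.6) follow.

The inequality $G(Y^{k+1})\le G(\tilde Y^k)$ and (2.3) show that the gap is $O(\omega_k^4)$. For the lower bound, (2.2) and $\operatorname{rank}M=r$ give $G(Y^k)-G^*\ge\frac12\varphi(Y^k)_+^2$. By Lemma 3.2(a),

$$\varphi(Y^k)/\omega_k^2\to\kappa(\|\Gamma_F\|^{-2}-1),$$

which is positive if $\Gamma\notin E$.

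Finally, $UV^\top$ and $P_T$ depend continuously on the rank-$r$ matrix $M$, and $T$ has a locally continuous orthonormal basis. The chart therefore satisfies the assumptions of Lemma 3.2(b) with parameter $M$. The perturbed limit satisfies $c=0$ and is close to $\bar Y$, so it is simple. The conditions $\kappa>0$ and $\Gamma\notin E$ persist by continuity. For $k\ge k_1$ the matrix $X^{k+1}$ has rank greater than $r$, so $X^k\ne M$ needs to be checked for only finitely many $k$. This again follows by continuity. ∎

The boundary is essential, as the following observation shows.

**Proposition 3.4.** *On a regular problem, if $Y^k\to\bar Y\in\mathcal K\cap E$ and $\sigma_{r+1}(\bar Y)<1$, then $X^k\to M$ linearly.*

*Proof.* For large $k$ we have $X^{k+1}-M=\mathcal D(\tilde Y^k)\psi(\tilde Y^k)$. Since $\psi$ is affine,

$$\psi(Y^{k+1})=(I-Q_k)\big((1+\beta_k)\psi(Y^k)-\beta_k\psi(Y^{k-1})\big),$$

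where $Q_k\to P_TP_\Omega P_T\mathcal D(\bar Y)$ on $T$. This limit has spectrum in $(0,1]$. The matrices of the two-step recursion thus converge to a matrix of spectral radius less than one. ∎

## 4. An Open Set of Slow Problems

It remains to find one problem on which Algorithm 1 satisfies the hypotheses of Theorem 3.3 from its prescribed starting point. We construct a family of problems on which the iteration tends to an extrapolated projection onto a disc. We then steer this limiting iteration onto the circle.

### 4.1. The construction

Let $q$ be a prime, and put $\nu=q^2+q+1$ and $\varepsilon=q^{-1/4}$. Let $A$ be the $\nu\times\nu$ incidence matrix of the projective plane of order $q$. Each row and column of $A$ contains $q+1$ ones, and $AA^\top=A^\top A=qI+\mathbf 1\mathbf 1^\top$. Define

$$A_0=\mathbf 1\mathbf 1^\top/\nu,\qquad A_1=(A-(q+1)A_0)/\sqrt q .$$

Then $A_0A_1=A_1A_0=0$ and $A_1A_1^\top=A_1^\top A_1=I-A_0$.

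We call positions $(1,1)$ and $(1,2)$ of a $3\times4$ matrix $H$ its *corner*. We write $H_c\in\mathbb R^2$ for the corner and $H_o$ for the remaining entries. For $z\in\mathbb R^2$, let $Z$ be the $3\times4$ matrix with $Z_c=z$ and $Z_o=0$, and put

$$[z,H]=Z\otimes A_0+H\otimes A_1\in\mathbb R^{3\nu\times4\nu}.$$

The nonzero singular values of $[z,H]$ are $\|z\|$, if $z\neq0$, and those of $H$, each repeated $\nu-1$ times. Moreover,

$$\Pi[z,H]=[\Pi z,\Pi H],$$

where $\Pi z$ is the projection of $z$ onto the unit disc.

The unobserved set $S=\Omega^c$ consists of the positions in the two corner blocks at which $A$ has a one. At the other positions of these blocks, $A_0$ equals $1/\nu$ and $A_1$ equals $-(q+1)/(\nu\sqrt q)$. Since $\mathbf 1\mathbf 1^\top-A=q^2A_0-\sqrt q\,A_1$, we obtain $P_\Omega[z,H]=[z',H']$ with

$$z'=\frac{z-(1+\varepsilon^4)\varepsilon^{-2}H_c}{1+\varepsilon^4+\varepsilon^8},\qquad H'_c=-\varepsilon^6z',\qquad H'_o=H_o.\tag{4.1}$$

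Let $m_1,m_2>0$ and column vectors $b_1,b_2\in\mathbb R^2$ be given. They will be chosen below, independently of $q$. Put

$$\hat U=\begin{pmatrix}\varepsilon&\varepsilon\\1&0\\0&1\end{pmatrix},\qquad\hat V=\begin{pmatrix}\varepsilon b_1&\varepsilon b_2\\1&0\\0&1\end{pmatrix}\in\mathbb R^{4\times2}.$$

Let $u_j$ and $v_j$ be the columns of $\hat U(\hat U^\top\hat U)^{-1/2}$ and $\hat V(\hat V^\top\hat V)^{-1/2}$, and let $R_j=u_jv_j^\top$. Both $R_j$ and $\varepsilon^{-2}(R_j)_c$ are smooth in $\varepsilon$ at zero, and the latter equals $b_j$ there. Define

$$M_\varepsilon=m_1R_1+m_2R_2,\qquad M=[0,M_\varepsilon],\qquad\bar H=M_\varepsilon+R_1+R_2 .$$

The matrix $M$ has rank $r=2(\nu-1)$, its nonzero singular values are $m_1$ and $m_2$, and $M+UV^\top=[0,\bar H]$.

Let $T_\vareps$ denote the space $T$ associated with the $3\times4$ matrix $M_\varepsilon$. Then $P_T[z,H]=[0,P_{T_\varepsilon}H]$, and $T_0^\perp$ consists of the matrices supported on the corner.

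**Lemma 4.1.** *For large $q$ the problem is regular. In addition, $UV^\top+W\in E$ for some $W\in T^\perp$ with $\|W\|_2<1$.*

*Proof.* The first entry of $u_j$ and the first two entries of $v_j$ are $O(\varepsilon)$. Hence every matrix $N$ supported on $S$ satisfies

$$\|P_TN\|\le\|U^\top N\|+\|NV\|\le C\varepsilon\|N\|,$$

with $C$ independent of $q$. This gives (R1).

The map $W\mapsto W_c$ from $T_\varepsilon^\perp$ to $\mathbb R^2$ has a uniformly bounded inverse for small $\varepsilon$. So there is $W\in T_\varepsilon^\perp$ of size $O(\varepsilon^2)$ with $(\bar H+W)_c=0$. Then $[0,\bar H+W]\in E$, which gives (R2). The same argument with $R_1+R_2$ in place of $\bar H$ gives the last claim. ∎

### 4.2. The first iterations

A tilde will always denote extrapolation as in (3.1), with no extrapolation at $k=0$. Define scalar sequences by

$$t_j^0=m_j,\qquad t_j^{k+1}=m_j+\min(\tilde t_j^k,1),\qquad a_j^k=\tilde t_j^k-t_j^{k+1}.$$

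Up to and including the first index at which $\tilde t_j^k>1$, we have $\tilde t_j^k=m_jg_k$. Here $g_k=\tilde h^k$, where $h^0=1$ and $h^{k+1}=\tilde h^k+1$. The sequence $h^k$ is increasing, $g_0=1$, $g_1=2$, and

$$g_k-g_{k-1}=1+\beta_k(h^k-h^{k-1})>1\qquad(k\ge2).\tag{4.2}$$

Let $\mathcal I\subset(2,\infty)$ be a nonempty open interval. Choose $K\ge2$ and $m_1\ne m_2$ such that

$$1/m_1,\ 1/m_2\in\mathcal I\cap(g_{K-1},g_K).$$

Then no $\tilde t_j^k$ equals one, and $t_j^k=1+m_j$ for all $k\ge K+1$. Direct substitution gives

$$a_j^k=\begin{cases}-m_j,&k<K,\\ m_j(g_K-1)-1,&k=K,\\ \beta_{K+1}(1-m_jg_{K-1}),&k=K+1,\\ 0,&k\ge K+2.\end{cases}\tag{4.3}$$

In particular, by (4.2),

$$a_1^Ka_2^{K+1}-a_2^Ka_1^{K+1}=\beta_{K+1}(m_1-m_2)(g_K-g_{K-1}-1)\ne0.\tag{4.4}$$

By (2.1) and (4.1), the iterates have the form $Y^k=[z^k,H^k]$. We compare them with the planar iteration

$$\zeta^0=-m_1b_1-m_2b_2,\qquad\zeta^{k+1}=\Pi\tilde\zeta^k+a_1^kb_1+a_2^kb_2.\tag{4.5}$$

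**Lemma 4.2.** *For each fixed $k$, as $q\to\infty$,*

$$z^k=\zeta^k+O(\varepsilon),\qquad H^k_o=(t_1^kR_1+t_2^kR_2)_o+O(\varepsilon^3).$$

*Proof.* For $k=0$ this follows from (4.1). Suppose that it holds up to index $k$. Then it also holds for the extrapolated quantities, and $\tilde H^k_c=O(\varepsilon^6)$ by (4.1). Therefore

$$\tilde H^k=\sum_j\tilde t_j^kR_j+\Xi+O(\varepsilon^3),$$

where $\Xi$ is supported on the corner and $\Xi_c=-\varepsilon^2\sum_j\tilde t_j^kb_j$.

Let $H_*$ be the value of $\sum_j\tilde t_j^kR_j$ at $\varepsilon=0$. No singular value of $H_*$ equals one, so $\Pi$ is smooth near $H_*$. The first row and the first two columns of $H_*$ vanish. Hence $D\Pi(H_*)$ acts as the identity on matrices supported on the corner. Expanding $\Pi$ about $\sum_j\tilde t_j^kR_j=H_*+O(\varepsilon)$ gives

$$M_\varepsilon+\Pi\tilde H^k=\sum_jt_j^{k+1}R_j+\Xi+O(\varepsilon^3).$$

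The corner of this matrix is $-\varepsilon^2\sum_ja_j^kb_j+O(\varepsilon^3)$. Applying (4.1) to $[\Pi\tilde z^k,M_\varepsilon+\Pi\tilde H^k]$ proves the claim for $k+1$. ∎

**Lemma 4.3.** *The vectors $b_1,b_2$ can be chosen so that $\|\zeta^k\|=1$ for $k\ge K+1$, $\|\tilde\zeta^k\|>1$ for $k\ge K+2$, and*

$$\zeta^k\to\bar\zeta,\qquad(\zeta^k-\zeta^{k-1})/\omega_k\to w,\qquad w\ne0,\quad w\perp\bar\zeta .$$

*Proof.* By (4.5), the map $b=(b_1,b_2)\mapsto(\zeta^{K+1},\zeta^{K+2})$ has the form $\Lambda b+\Theta(b)$. Here $\Theta$ is continuous and bounded, and $\Lambda$ is linear and invertible by (4.4). Such a map is onto: for any target $x$, Brouwer's theorem gives a fixed point of $b\mapsto\Lambda^{-1}(x-\Theta(b))$. Choose $b$ so that $\zeta^{K+1}$ and $\zeta^{K+2}$ are orthogonal unit vectors.

For $k\ge K+2$ we have $\zeta^{k+1}=\Pi\tilde\zeta^k$. Suppose that $\zeta^{k-1}$ and $\zeta^k$ are unit vectors at an angle $\gamma_k\in(0,\pi/2]$. Then

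$$\|\tilde\zeta^k\|^2=1+2\beta_k(1+\beta_k)(1-\cos\gamma_k)>1 .$$

So $\zeta^{k+1}$ is a unit vector. It is obtained by rotating $\zeta^k$ in the same sense through the angle $\gamma_{k+1}$ given by

$$\tan\gamma_{k+1}=\frac{\beta_k\sin\gamma_k}{1+\beta_k(1-\cos\gamma_k)} .$$

Thus $0<\gamma_{k+1}\le\beta_k\gamma_k$. Hence $\gamma_k=O(\omega_k)$ is summable, and $\zeta^k$ converges. Also $\gamma_{k+1}=\beta_k\gamma_k(1+O(\gamma_k^2))$, so $\gamma_k/\omega_k$ has a positive limit. The remaining claims follow. ∎

### 4.3. The later iterations

Fix $b_1,b_2$ as in Lemma 4.3. Lemma 4.2 controls only finitely many iterations, and we use Lemma 3.2 to control the rest.

**Lemma 4.4.** *For every sufficiently large prime $q$, the run of Algorithm 1 satisfies hypotheses 1–3 of Theorem 3.3. Moreover, $\Gamma\notin E$ and $X^k\ne M$ for all $k$.*

*Proof.* For $[z,H]\in E$, write $H=\bar H+\varepsilon^2\chi$ and use $y=(z,\chi_o)\in\mathbb R^{12}$ as coordinates. They are affine, so the extrapolation keeps the form (3.1). By (4.1),

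$$\chi_c=-\varepsilon^4z-\varepsilon^{-2}\bar H_c,$$

which is smooth in $(\varepsilon,z)$ at $\varepsilon=0$.

For $y$ in a bounded set and $\varepsilon$ small, formula (2.4) for $M_\varepsilon$ gives $\mathcal S(H)-M_\varepsilon=\varepsilon^2\Psi$, where

$$\Psi=\left(\int_0^1D\mathcal S\big(\bar H+\varepsilon^2(\chi-sP_{T_\varepsilon}\chi)\big)\,ds\right)P_{T_\varepsilon}\chi .$$

By (2.1) and (4.1), the gradient step in these coordinates is

$$\Phi_\varepsilon(z,\chi_o)=\left(z-\frac{z-\Pi z-(1+\varepsilon^4)\Psi_c}{1+\varepsilon^4+\varepsilon^8},\ \ \chi_o-\Psi_o\right).\tag{4.6}$$

This formula is jointly continuous in $(\varepsilon,y)$, including at $\varepsilon=0$. For $\|z\|>1$ we have $z-\Pi z=(\|z\|-1)z/\|z\|$. Thus (4.6) has a chart near $(\bar\zeta,0)$ with

$$c(y)=(P_{T_\varepsilon}\chi,\ \|z\|-1).$$

In a continuous orthonormal basis of $T_\varepsilon$, this chart satisfies the continuity assumptions of Lemma 3.2(b).

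At $\varepsilon=0$, Lemma 2.3 gives $\Psi_c=0$ and $\Psi_o=\mathcal D_0\chi_o$, where $\mathcal D_0$ is symmetric with spectrum in $(0,1]$. Hence

$$\Phi_0(z,\chi_o)=(\Pi z,\ (I-\mathcal D_0)\chi_o).$$

The sequence $(\zeta^k,0)$, $k\ge K+1$, is a run of (3.1) for $\Phi_0$, and $c$ vanishes along it. At its limit, $Q=\mathcal D_0\oplus1$ and $f=(0,\|w\|^2)$. By Lemma 4.3 this run slides.

By Lemma 4.2, the actual pair $(y^{K+1},y^{K+2})$ tends to the starting pair of this run as $q\to\infty$. Apply Lemma 3.2(b) on the parameter set $\{0\}\cup\{q^{-1/4}\}$. For large $q$, the actual run slides, with limits close to those for $\varepsilon=0$.

We translate this back to matrices. The limit is $\bar Y=[\bar z,\bar H+\varepsilon^2\bar\chi]$, where

$$\|\bar z\|=1,\qquad\bar\chi\in T_\varepsilon^\perp,\qquad\varepsilon^2\|\bar\chi\|_2<1 .$$

So $\bar Y$ is a simple point of $\mathcal K\cap E$. For matrices $[z,H]$ near $\bar Y$ we have $\varphi=\|z\|-1$ and $\psi=[0,\varepsilon^2P_{T_\varepsilon}\chi]$. Hypotheses 1 and 3 now follow from (S1) and (S2).

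The $z$-component $d_z$ of the limiting velocity is close to $w$. It is therefore not parallel to $\bar z$, and

$$\kappa=\|d_z\|^2-\langle\bar z,d_z\rangle^2>0 .$$

This is hypothesis 2. The matrix $\Gamma=[\bar z,0]$ does not vanish on $S$, so $\Gamma\notin E$.

Finally, for $k\le K+1$, Lemma 4.2 gives

$$\mathcal S(\tilde H^k)-M_\varepsilon=a_1^kR_1+a_2^kR_2+o(1).$$

By (4.3) and (4.4), this is nonzero for large $q$. For $k\ge K+2$ we have $\|\tilde z^k\|>1$. This follows from Lemma 3.2(b) when $k\ge k_1$, and from Lemmas 4.2 and 4.3 for the finitely many other indices. In all cases $X^{k+1}\ne M$. ∎

### 4.4. The lower bound

We now restore the parameter $\mu$. Let $G_\mu(Y)=\frac\mu2\|\mathcal S(Y)\|^2-\langle M,Y\rangle$ be the dual function of (1.2), and let $G_\mu^*$ be its minimum on $E$.

**Theorem 4.5.** *Fix admissible weights and a nonempty open interval $\mathcal I\subset(2,\infty)$. There are integers $r$ and $n_0$ with the following property. For every $n\ge n_0$, every integer $p$ with $4rn\le p\le n^2/2$, and every $\mu>0$, there are a sampling set $\Omega$ of size $p$ and a nonempty open subset $\mathcal O$ of the manifold of $n\times n$ matrices of rank $r$ such that each $M\in\mathcal O$ satisfies the following.*

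*(a) $M$ is the unique solution of both (1.1) and (1.2), and $\mu/\sigma_i(M)\in\mathcal I$ for $1\le i\le r$.*

*(b) LB converges linearly to $M$.*

*(c) For Algorithm 1 with the given weights, the three sequences*

$$\frac{\|X^k-M\|}{\omega_k^2},\qquad\frac{\|P_\Omega(X^k-M)\|}{\omega_k^2},\qquad\frac{\sigma_{r+1}(X^k)}{\omega_k^2}$$

*have finite positive limits, and $G_\mu(Y^k)-G_\mu^*=\Theta(\omega_k^4)$. The residual $P_\Omega(X^k-M)$ is never zero, and $\operatorname{rank}X^k=r+1$ for all large $k$.*

*Proof.* By scaling, take $\mu=1$. Fix a prime $q\ge3$ for which Lemmas 4.1 and 4.4 hold, and put $r=2(\nu-1)$. Pad the matrix $M$ of Section 4.1 with zeros to size $n\times n$.

Let $\Omega$ contain all positions in the first $3\nu$ rows or the first $4\nu$ columns, except those in $S$. There are at most $7\nu n\le4rn$ such positions. For large $n$ we can add positions from the lower right block to reach size $p$.

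The iterates are the previous ones padded with zeros, and the certificates of Lemma 4.1 remain valid. Every element of $T$ vanishes on the lower right block, so (R1) also remains valid. Hence the conclusions of Lemmas 4.1 and 4.4 hold for the padded problem.

By Theorem 3.3, the conclusions of Lemma 4.4 hold on a neighborhood $\mathcal O$ of $M$. After shrinking $\mathcal O$, regularity and the conditions $1/\sigma_i(M)\in\mathcal I$ hold throughout it. The last certificate of Lemma 4.1 persists for the same reason as (R2).

That certificate and (R1) imply that $M$ is the unique solution of (1.1) [5, Lemma 3.1]. Regularity implies the same for (1.2), which proves (a). Part (b) is Theorem 2.2. Part (c) follows from Theorem 3.3, together with the fact that a zero residual would force $X^k=M$ by (2.3) and (2.2). ∎

**Corollary 4.6.** *Take the ALB weights $\beta_k=(k-1)/(k+2)$ in Theorem 4.5, and let $M\in\mathcal O$. Then $\|X^k-M\|\sim Ck^{-6}$ with $C>0$, and the dual gap is $\Theta(k^{-12})$. As $\delta\to0$, the stopping criterion*

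$$\|P_\Omega(X^k-M)\|<\delta\,\|P_\Omega(M)\|$$

*is first met after $(C'+o(1))\,\delta^{-1/6}$ iterations of ALB, with $C'>0$. It is met after $O(\log(1/\delta))$ iterations of LB.*

*Proof.* Here $\omega_k\sim6k^{-3}$. Since the residual never vanishes, the stopping index of ALB tends to infinity as $\delta\to0$. The claims then follow from Theorem 4.5. ∎

**Remark 4.7.** The tests in [6] take $M$ to be a product of two Gaussian factors, sample $\Omega$ uniformly, and set $\mu=5n$. For the values of $r,n,p$ in Theorem 4.5, the behavior in Corollary 4.6 has positive probability under this model. Indeed, the constructed $\Omega$ has positive probability, and the factors whose product lies in $\mathcal O$ form a nonempty open set. This argument gives no useful numerical bound on the probability.

## 5. Conclusions

On regular matrix completion problems, the $O(1/k)$ bound for LB improves to a linear rate. We have shown that the $O(1/k^2)$ bound for ALB with step length $1/\mu$ cannot be improved to $o(k^{-12})$ on this class, even if a null set of low-rank matrices is excluded. No admissible choice of weights restores linear convergence in general, since the error on the problems of Theorem 4.5 is asymptotic to a multiple of $(\beta_2\cdots\beta_{k-1})^2$.

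Our sampling sets are specially constructed, and the rank is large. It remains open how often sliding occurs under uniform sampling, and whether it can occur from the standard starting point at rank one.
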